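\documentclass[orivec,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\dom}{\mathit{dom}}
\newcommand{\chase}{\mathit{chase}}
\newcommand{\core}{\mathit{core}}
\newcommand{\ind}{\mathit{ind}}
\newcommand{\cq}{\ensuremath{\mathsf{CQ}}}
\newcommand{\ucq}{\ensuremath{\mathsf{UCQ}}}
\newcommand{\cqnp}{\ensuremath{\mathsf{CQ}^{\neg,1}}}
\newcommand{\fo}{\ensuremath{\mathsf{FO}}}
\newcommand{\ptime}{\ensuremath{\mathsf{P}}}
\newcommand{\np}{\ensuremath{\mathsf{NP}}}
\newcommand{\conp}{\ensuremath{\mathsf{coNP}}}
\newcommand{\Ex}{\textnormal{\textsc{Sol-Existence}}}
\newcommand{\Ev}{\textnormal{\textsc{Eval}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}

\begin{document}

\title{Beyond Annotation Density: A Dichotomy for Safe, Anchored Target Sides in Data Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

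\begin{abstract}
Onet showed that, for annotated bidirectional dependencies, solution existence and $\ucq$ evaluation are tractable at annotation density~1 and intractable for some mappings of density~2. We replace density by a condition on the target side of a mapping, called \emph{stability}, that holds at density~1 and for mappings of every density. Stability makes both problems tractable, even with unsafe egds. For query evaluation the condition is exact: every unstable target side that is safe and anchored (a connectivity condition) has a mapping, with one extra copy dependency, for which some conjunctive query is $\conp$-complete. This query may mention annotations, and needs none at annotation cardinality~1. Without egds, stability is decidable and the tractable problems are first-order definable. We also show that no dichotomy holds for individual mappings unless $\ptime=\np$. Finally, we answer a question of Onet with a $\conp$-complete query that has one positive and one negated atom, at density~1.
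\end{abstract}

\section{Introduction}\label{intro}

In data exchange, a schema mapping says which target instances are acceptable translations of a source instance. These are the \emph{solutions}, and a target query is answered by the tuples it returns on all of them, its \emph{certain answers}. Under the open-world semantics of Fagin et al.~\cite{FKMP}, a single table computed by the chase gives the certain answers of every union of conjunctive queries. That semantics behaves poorly on non-monotone queries. This led to closed-world semantics~\cite{Libkin,Hernich} and to mappings written as equivalences~\cite{ADP}.

Onet~\cite{Onet} introduced \emph{annotated bidirectional dependencies}, equivalences whose target atoms carry labels. The \emph{density} of a mapping is the largest number of occurrences of one labeled relation in these equivalences. Onet's density dichotomy~\cite[Theorems~2 and~5]{Onet} says that solution existence and $\ucq$ evaluation are polynomial at density~1, provided the equality-generating dependencies are safe, and that each problem is hard for some mapping of density~2. It does not say which mappings of higher density are hard. Compare two descriptions of a relation $W$ between employees and projects:
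\begin{align}
\mathit{Emp}(e)&\leftrightarrow\exists p\,W^1(e,p),&
\mathit{Paid}(e,p)&\leftrightarrow W^1(e,p)\wedge \mathit{Funded}^1(p);\label{good}\\
\mathit{Emp}(e)&\leftrightarrow\exists p\,W^1(e,p),&
\mathit{Proj}(p)&\leftrightarrow\exists e\,W^1(e,p).\label{bad}
\end{align}
Both have density~2. In~\eqref{good}, the unknown project of an employee can remain a null. In~\eqref{bad}, the second dependency would report that null back to the source, so a known project has to be chosen in its place. We show that this difference is what governs query evaluation.

\medskip\noindent\textbf{Contributions.}
The \emph{target side} of a mapping consists of the right-hand sides of its equivalences and its equality-generating dependencies. We call it \emph{stable} if, whenever the right-hand sides can have a prescribed set of answers, they have exactly those answers on the core of the chase. Like density, stability depends only on the target side. Our main result, Theorem~\ref{main}, has two parts.
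\begin{itemize}
\item For a stable target side, solution existence and $\ucq$ evaluation are polynomial. This covers density~1 and mappings of every density, and it needs no safety assumption.
\item \emph{Every} unstable target side that is safe and anchored admits a $\conp$-complete conjunctive query, for suitable left-hand sides and one extra copy dependency. Anchoring is a connectivity condition (Definition~\ref{anchored}). The query may mention annotations, and is an ordinary query if each relation has only one annotation.
\end{itemize}
Without equality-generating dependencies, stability is decidable (Theorem~\ref{decide}) and the tractable problems are first-order definable. For all safe target sides, anchored or not, stability is equivalent to the existence of universal models (Theorem~\ref{universal}).

The dichotomy classifies target sides, and this cannot be refined to single mappings unless $\ptime=\np$: mappings of density at most~2 realize every problem in $\np$, up to polynomial-time Turing equivalence (Theorem~\ref{rich}). We also settle the question on $\cqnp$ queries that closes~\cite{Onet} (Proposition~\ref{negation}).

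\medskip\noindent\textbf{Organization.}
Section~\ref{prelim} fixes notation. Section~\ref{conditions} reviews known tractability conditions and defines stability. Section~\ref{models} treats universal models and Section~\ref{query} treats query answering. The main construction is in Appendix~\ref{twins} and the remaining proofs are in Appendix~\ref{proofs}.

\section{Preliminaries}\label{prelim}

\noindent\textbf{Databases.}
An instance $K$ is a finite set of facts, and $\dom(K)$ is its set of values. Source and target relations have positive arity. A table with nulls is used as an instance by regarding its nulls as distinct fresh constants. A \emph{homomorphism} is a map on values that sends facts to facts. We always say which values it must fix, and fixing a set means fixing it pointwise. A \emph{match} of a conjunction of atoms is an assignment that sends each atom to a fact. A conjunction or an instance splits into \emph{components}, where atoms that share a variable or value are connected. We write $[N]=\{1,\dots,N\}$.

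\medskip\noindent\textbf{Schema mappings.}
We follow~\cite{Onet}. An \emph{annotated relation} $R^i$ is a target relation with an integer label, treated as a relation symbol of its own. An \emph{annotated bidirectional dependency} (abd) is a sentence
\[
\forall\bar x\,\big(\exists\bar y\,\alpha(\bar x,\bar y)\leftrightarrow\exists\bar z\,\beta(\bar x,\bar z)\big).
\]
The \emph{body} $\alpha$ is a nonempty conjunction of source atoms, the \emph{head} $\beta$ is a nonempty conjunction of annotated atoms, and the \emph{frontier} variables $\bar x$ occur in both. An \emph{aegd} is a sentence $\forall\bar u\,(\theta(\bar u)\to x=y)$, where $\theta$ is a conjunction of annotated atoms containing $x$ and $y$. Dependencies contain no constants. A \emph{mapping} $\Sigma$ is a finite set of abds and aegds.

The \emph{density} of $\Sigma$ is the largest number of occurrences of one annotated relation in its heads. Its \emph{cardinality} is the largest number of labels that one relation carries in its heads. A position of an annotated relation is \emph{affected} if some head has an existential variable there. An aegd is \emph{safe} if every variable that occurs at least twice in $\theta$ occurs only at non-affected positions.

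An annotated instance $K$ is a \emph{model} for a source instance $I$ if $I\cup K$ satisfies~$\Sigma$. It is \emph{minimal} if no proper subset is a model. A \emph{labeled solution} is a model $K$ in which each fact lies in a subset of $K$ that is a minimal model for some $I'\subseteq I$.\footnote{The requirement that $K$ itself be a model is left implicit in the formal definition of~\cite{Onet}, and is used in the explanation and example that follow it.} Erasing its labels gives an \emph{ABD-solution}, or simply a solution. We use only two consequences of this definition: labeled solutions are models, and minimal models are labeled solutions. In particular, a solution exists iff a model does.

\medskip\noindent\textbf{Queries.}
$\cq$ and $\ucq$ denote conjunctive queries and their unions. An \emph{ordinary} query is evaluated on solutions. An \emph{annotated} query uses annotated relations, as aegds do, and is evaluated on labeled solutions. A tuple is a \emph{certain answer} if it is returned in every case. For fixed $\Sigma$ and $Q$ we study the following problems.
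\begin{center}
\framebox{\begin{tabular}{l@{\quad}l}
$\Ex(\Sigma)$ & Given $I$, does $I$ have a solution?\\
$\Ev(\Sigma,Q)$ & Given $I$ and $\bar t$ over $\dom(I)$, is $\bar t$ a certain answer?
\end{tabular}}
\end{center}
By monotonicity, the certain answers of a $\ucq$ may be computed over all models or over all minimal models. An ordinary $\ucq$ becomes an annotated one when each atom is replaced by the disjunction of its labeled versions. Minimal models use only annotated relations that occur in heads. So at cardinality~1, the labels can be erased from any $\ucq$ over those relations.

\section{On Tractability Conditions}\label{conditions}

We first recall the closest earlier results and then give the new condition.

\subsection{Bidirectional mappings and exact views}

An abd whose body is a single atom $V(\bar x)$ defines an exact conjunctive view. Abiteboul and Duschka~\cite{AD} showed that certain answers over such views can be $\conp$-complete, and Benedikt et al.~\cite{BBCPV} studied the problem for richer background theories. Arenas et al.~\cite{ADP} determined the worst-case complexity of several languages of bidirectional constraints. For peer data exchange, which has dependencies in both directions, Fuxman et al.~\cite{FKMT} gave a syntactic class with tractable solution existence. For $\ucq$ evaluation over abds, the tractable classes in~\cite{Onet} are density~1 and mappings without existential variables, both with safe aegds. The lower bounds in these works exhibit particular hard settings. We need a lower bound for every target side that violates a condition.

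\subsection{Closed predicates}

Classifications of that kind exist for description logics. Lutz and Wolter~\cite{LW} fix an ontology, let the query vary, and derive hardness from the absence of universal models. Lutz, Seylan and Wolter~\cite{LSW} prove such dichotomies for DL-Lite and $\mathcal{EL}$ with closed predicates. Their tractable cases are those in which closing the predicates changes no answer on consistent data. We take both the form of the classification and this guiding idea from them. Their languages have arity at most two and do not express conjunctive view definitions, and our construction is different.

\subsection{Stable target sides}

The \emph{target side} of a mapping is $H=(\beta_1,\dots,\beta_n;E)$. Here the $\beta_i(\bar x_i,\bar z_i)$ are its heads, with their frontiers, and $E$ is its set of aegds. We call $H$ safe if all its aegds are. An annotated instance is \emph{legal} if it satisfies $E$. Take new symbols $V_1,\dots,V_n$ and put
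\[
H(K)=\{V_i(\bar a): K\models\exists\bar z_i\,\beta_i(\bar a,\bar z_i)\}.
\]
A homomorphism $K\to K'$ restricts to a homomorphism $H(K)\to H(K')$.

An instance $A$ over the $V_i$ is a \emph{view instance}. A \emph{model of $A$} is a legal $K$ with $H(K)=A$, and $A$ is \emph{realizable} if it has one. Evaluating the bodies of $\Sigma$ on $I$ gives a view instance $A_\Sigma(I)$, whose models are exactly the models for $I$.

The table $\chase(A)$ is built by creating, for each fact $V_i(\bar a)\in A$, a copy of $\beta_i(\bar a,\bar z_i)$ with fresh nulls, and then applying $E$. The values of $\dom(A)$ count as constants, and the chase fails if two of them are equated. The table $\core(A)$ is a smallest subinstance onto which $\chase(A)$ retracts while fixing $\dom(A)$. We use the following standard facts~\cite{FKMP,FKP}.
\begin{description}
\item[(C1)] The chase succeeds if $A\subseteq H(K)$ for some legal $K$. When it succeeds, $T=\chase(A)$ and $T=\core(A)$ are legal and satisfy $A\subseteq H(T)$.
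\item[(C2)] For either choice of $T$ and every legal $K$, each homomorphism $A\to H(K)$ extends to a homomorphism $T\to K$.
\item[(C3)] Every endomorphism of $\core(A)$ that fixes $\dom(A)$ is an automorphism.
\item[(C4)] For fixed $H$, one can test in polynomial time whether the chase succeeds and, if so, compute $\core(A)$.
\end{description}

\begin{definition}
A target side $H$ is \emph{stable} if $H(\core(A))=A$ for every realizable~$A$. A null of $\core(A)$ is \emph{exposed} if it occurs in $H(\core(A))$.
\end{definition}

Lemma~\ref{retract} will show that $H$ is stable iff no realizable $A$ has an exposed null in its core. This gives a simple sufficient condition.

\begin{proposition}\label{syntactic}
Suppose that, in every head of $H$, each frontier variable occurs at least once at a non-affected position. Then $H$ is stable, whatever its aegds are. In particular, $H$ is stable if it has density~1 or has no existential variables.
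\end{proposition}

\begin{example}
Proposition~\ref{syntactic} applies to~\eqref{good}. For~\eqref{bad}, the source $\{\mathit{Emp}(a),\mathit{Proj}(b)\}$ has the model $\{W^1(a,b)\}$. The core is $\{W^1(a,\bot_1),W^1(\bot_2,b)\}$, and both nulls are exposed.

The single head $\exists z\,R^1(x,z)\wedge R^1(z,y)$ is also unstable. The view instance $\{V_1(a,a)\}$ is realized by a loop, while its core $\{R^1(a,\bot),R^1(\bot,a)\}$ exposes $\bot$. Adding the head $R^1(x,y)$ makes the target side stable, since the chase of a realizable instance then contains its unique model and retracts onto it. Here both positions are affected, so stability is more general than Proposition~\ref{syntactic}.
\end{example}

Stability quantifies over infinitely many instances. Without aegds, small ones suffice.

\begin{theorem}\label{decide}
Let $H$ have no aegds and at most $s$ atoms in each head. Then $H$ is stable iff $H(\core(H(K)))=H(K)$ for every $K$ with at most $s^2$ facts. Hence stability is decidable for such $H$. If such an $H$ is stable, its realizable view instances are $\fo$-definable.
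\end{theorem}

\section{Universal Models}\label{models}

A model of $A$ is \emph{universal} if it maps into every model of $A$ by a homomorphism that fixes $\dom(A)$. Such a model can be materialized once and used for all $\ucq$s. The next characterization needs no assumption from complexity theory.

\begin{theorem}\label{universal}
A safe target side is stable iff every realizable view instance has a universal model. In that case $\core(A)$ is a universal model of each realizable~$A$.
\end{theorem}

The work lies in the ``if'' direction. An exposed null must take a known value in every model, but a given instance may leave it only one possibility. We build a larger instance in which each known value has many interchangeable \emph{twins}. The null must then take one of these values, and the views cannot tell which. Appendix~\ref{twins} shows how to do this without violating safe aegds. The next example shows that safety is needed.

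\begin{example}\label{unsafe}
Omitting the label $1$, take the heads and the unsafe aegd
\begin{align*}
V_1(w)&:\ \exists z\,M(w)\wedge R(z,w)\wedge S(w,z),\\
V_2(x,w)&:\ M(w)\wedge R(x,w),\\
V_3(x,y)&:\ \exists u\,R(x,u)\wedge S(u,y),\\
&\phantom{:}\ R(x,u)\wedge S(u,y)\wedge R(y,v)\wedge S(v,x)\to x=y.
\end{align*}
The instance $\{V_1(a),V_2(c,a),V_3(c,c)\}$ is realized by $\{M(a),R(c,a),S(a,c)\}$. The null created for $z$ stays in its core and is exposed, so the target side is unstable.

Now let $A$ be any realizable instance. In a model, a witness $z$ for $V_1(a)$ satisfies $V_2(z,a)$, and it satisfies $V_3(x,z)$ whenever $V_2(x,a)$. The aegd makes $V_3$ antisymmetric, so these conditions determine $z$ from $A$. Create the head copies of the chase with these values for $z$. The result maps into every model, fixing $\dom(A)$. Its remaining nulls cannot match a frontier variable or an equated variable, so it is itself a model. Thus a universal model can be found, or its absence detected, in polynomial time.
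\end{example}

\section{Query Answering}\label{query}

A \emph{copy head} is an atom $F^1(\bar w)$, where $\bar w$ consists of distinct frontier variables and $F$ occurs nowhere else in the mapping. Let $\M(H)$ be the set of mappings whose target side is $H$ together with any number of copy heads. They all have the density and cardinality of $H$. Some auxiliary relation is needed for a lower bound: in~\eqref{bad}, for instance, the source consists of just two sets.

\begin{definition}\label{anchored}
A target side is \emph{anchored} if every component of every head contains a frontier variable, and the left-hand side of every aegd is connected.
\end{definition}

We can now state the main result.

\begin{theorem}\label{main}
Let $H$ be a target side.
\begin{enumerate}
\item Suppose that $H$ is stable. For every $\Sigma\in\M(H)$ and every ordinary or annotated $\ucq$ $Q$, the problems $\Ex(\Sigma)$ and $\Ev(\Sigma,Q)$ are in $\ptime$. If $H$ has no aegds, they are $\fo$-definable.
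\item Suppose that $H$ is unstable, safe and anchored. Then there are $\Sigma\in\M(H)$, with one added copy head, and a Boolean annotated $\cq$ $Q$ such that $\Ev(\Sigma,Q)$ is $\conp$-complete. Hardness holds on source instances that have solutions. If $H$ has cardinality~1, then $Q$ can be taken to be ordinary.
\end{enumerate}
\end{theorem}

By Proposition~\ref{syntactic}, part~1 contains the polynomial bounds of~\cite[Theorems~2 and~5]{Onet} and removes their safety assumption. Example~\ref{unsafe} shows that part~2 fails without safety, unless $\ptime=\np$. Its other two restrictions are needed in the same sense.

\begin{example}
The heads $\exists z\,M^1(x)\wedge R^1(z)\wedge S^1(z)$ and $S^1(y)$ form a target side that is not anchored. It is unstable, as $\{V_1(a),V_2(b)\}$ shows. A minimal model is determined by at most one value for $z$, taken from $V_2$. So all minimal models can be listed in polynomial time.

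The heads $\exists z\,R^1(x,z)\wedge R^2(x,z)$ and $R^1(x,y)$ form an anchored target side of cardinality~2. It is unstable, as $\{V_1(a),V_2(a,b)\}$ shows. A model exists iff $V_1$ is contained in the first column of $V_2$, and all minimal models agree once labels are erased. So ordinary $\ucq$s are tractable, and a hard query has to use annotations.
\end{example}

Every target side has an anchored version. Its \emph{tagging} $H^+$ gives each relation a new first attribute. In each head and each aegd, this attribute is filled in all atoms with one new variable, which in a head belongs to the frontier. Tagging lets one database hold many independent exchanges. It preserves density, cardinality and safety, so any class defined by these is closed under tagging.

\begin{corollary}\label{largest}
Assume $\ptime\neq\np$. Consider the classes of safe target sides that are closed under tagging and whose members $H$ have $\Ev(\Sigma,Q)\in\ptime$ for all $\Sigma\in\M(H)$ and all annotated $\ucq$s $Q$. The stable safe target sides form the largest such class.
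\end{corollary}

One might hope to classify each mapping and query separately. The next theorem shows that density~2 is already too expressive for that. Its proof uses a logic of Feder and Vardi~\cite{FV}. Such logics were linked to certain answers by Bienvenu et al.~\cite{BCLW}.

\begin{theorem}\label{rich}
For every $\mathcal L\in\np$ there are a mapping $\Sigma$ and an ordinary Boolean $\cq$ $Q$ such that $\Ex(\Sigma)$ and $\Ev(\Sigma,Q)$ are both polynomial-time Turing equivalent to $\mathcal L$. The mapping has density at most~2, cardinality~1, no aegds and an anchored target side.
\end{theorem}

If $\ptime\ne\np$, then $\np$ contains problems that are neither in $\ptime$ nor $\np$-hard under Turing reductions~\cite{Ladner}. So both of our problems then have instances of intermediate complexity.

Finally, let $\cqnp$ be the class of conjunctive queries with negation that have exactly one positive atom. Onet~\cite{Onet} gives a polynomial algorithm for them on a subclass of the mappings of density~1, and asks whether the restrictions on the mapping can be dropped. They cannot, unless $\ptime=\np$.

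\begin{proposition}\label{negation}
There are a mapping $\Sigma$ of density~1 and cardinality~1, without aegds, and a Boolean $Q\in\cqnp$ with one negated atom, such that $\Ev(\Sigma,Q)$ is $\conp$-complete.
\end{proposition}

Table~\ref{summary} compares the results on $\ucq$ evaluation.

\begin{table}
\centering
\caption{Data complexity of $\ucq$ evaluation}\label{summary}
\begin{tabular}{l|p{4.2cm}|p{5.6cm}}\hline
 & Onet~\cite{Onet} & This paper\\\hline
In $\ptime$ & density 1 or no existential variables, with safe aegds & every stable target side, with any aegds; $\fo$-definable without aegds\\\hline
$\conp$-hard & one mapping of density 2 & some mapping in $\M(H)$ and annotated $\cq$, for every unstable, safe, anchored $H$\\\hline
\end{tabular}
\end{table}

\section{Conclusions}

For safe, anchored target sides, and unless $\ptime=\np$, three properties coincide: stability, the existence of universal models, and tractable evaluation of annotated $\ucq$s throughout $\M(H)$. Density~1 is one sufficient condition for them.

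Some questions remain. We do not know whether stability is decidable in the presence of safe aegds. Stability is sufficient for tractable solution existence, but~\eqref{bad} shows that it is not necessary, and we have no classification of target sides for that problem alone. We have not addressed the solution-check problem of~\cite{Onet}.

\appendix

\section{The Twin Construction}\label{twins}

Throughout this section $A$ is a realizable view instance, and
\[
C=\core(A),\qquad B=H(C),\qquad X=\dom(B)\setminus\dom(A).
\]
Thus $A\subseteq B$, and $X$ is the set of exposed nulls.

\begin{lemma}\label{retract}
There is a homomorphism $r:B\to A$ that fixes $\dom(A)$. Consequently, $B=A$ iff $X=\emptyset$.
\end{lemma}
\begin{proof}
Let $K$ be a model of $A$. By (C2) there is a homomorphism $C\to K$ fixing $\dom(A)$. Let $r$ be its restriction to $H(C)\to H(K)=A$. If $X=\emptyset$, then $r$ is the identity, so $B\subseteq A$. The converse is immediate.\qed
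\end{proof}

\begin{lemma}\label{twinlemma}
Let $H$ be safe, $X\neq\emptyset$ and $N\ge1$. There are a view instance $B^*\supseteq A$, an \emph{index} in $\{0,\dots,N\}$ for each of its values, and pairwise isomorphic models $K_1,\dots,K_N$ of $B^*$ with the following property. For every homomorphism $g:C\to K_j$ fixing $\dom(A)$, the set $g(X)\subseteq\dom(B^*)$ contains a value of index~$j$.
\end{lemma}
\begin{proof}
Regard all values of $\dom(B)$ as constants and let $T=\chase(B)$. This table exists by (C1), because $C$ is a model of $B$. In this proof, ``null'' means a value of $\dom(T)\setminus\dom(B)$. Applying (C2) to the identity of $B$ and to $r:B\to A\subseteq H(C)$ gives two homomorphisms
\[
p:T\to C\ \text{ fixing }\dom(B),\qquad q:T\to C\ \text{ extending }r.
\]

\smallskip\noindent\emph{Step 1: what safe aegds require.}
The \emph{key} of a fact consists of its relation symbol and its entries at non-affected positions. In $T$, keys contain no nulls, because the chase creates nulls only at affected positions and never replaces a constant. A \emph{slot} is a pair $(\kappa,k)$, where $\kappa$ is a key occurring in $T$ and $k$ is a position of its relation.

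For each aegd $\theta\to x=y$, fix an occurrence of $x$, at position $k$ of an atom $a$ of $\theta$, and an occurrence of $y$, at position $k'$ of an atom $a'$. An assignment of facts to the atoms of $\theta$ is a match iff the relation symbols are right and the occurrences of each repeated variable agree. By safety, this depends only on the keys of the facts. So an instance with the same set of keys as $T$ is legal iff the following holds for each aegd and each match of it in $T$, where $\kappa$ and $\kappa'$ are the keys that the match assigns to $a$ and $a'$.
\begin{description}
\item[(L)] If $a=a'$, every fact with key $\kappa$ has equal entries at $k$ and $k'$.
\item[(G)] If $a\ne a'$, entry $k$ of every fact with key $\kappa$ equals entry $k'$ of every fact with key $\kappa'$.
\end{description}
Call the two slots of a condition (L) \emph{paired}. Call a slot \emph{closed} if it is one of the two slots of a condition (G), or if its position is non-affected. Since $T$ is legal, all its facts with key $\kappa$ have the same entry in a closed slot $(\kappa,k)$.

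\smallskip\noindent\emph{Step 2: the instances.}
For $c\in\dom(B)$ and $0\le e\le N$, introduce a \emph{twin} $(c,e)$ of index $e$, and identify $(c,0)$ with $c$. Let $T^*$ consist of all facts obtained from a fact of $T$ by replacing each entry $c\in\dom(B)$ by a twin of $c$. The indices are chosen position by position, subject to two rules: closed slots get index~0, and paired slots get equal indices. Nulls are left in place. Then $T\subseteq T^*$ and the two tables have the same keys. The two rules preserve (G) and (L), so $T^*$ is legal. Dropping indices is a homomorphism $\delta:T^*\to T$.

For $j\in[N]$, let $\sigma_j$ fix all twins and act on a null $\nu$ by
\[
\sigma_j(\nu)=\begin{cases}(p(\nu),j)&\text{if }p(\nu)\in\dom(B),\\ \nu&\text{otherwise.}\end{cases}
\]
Put $K_j=\sigma_j(T^*)$. The map $\sigma_j$ changes no key and preserves equalities, so $K_j$ satisfies (L) and (G) and is legal. Exchanging two indices $j,j'\in[N]$ preserves $T^*$ and gives an isomorphism $K_j\to K_{j'}$.

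Define $\pi(c,e)=c$ on twins and $\pi(\nu)=p(\nu)$ on nulls. Since $\pi\sigma_j=p\delta$, the map $\pi$ is a homomorphism $K_j\to C$. By the definition of $\sigma_j$,
\begin{equation}\label{twinIff}
\text{a value $b$ of $K_j$ is a twin iff }\pi(b)\in\dom(B).
\end{equation}

\smallskip\noindent\emph{Step 3: $H(K_j)$ does not depend on $j$.}
Let $\mu$ be a match of a head $\beta_i(\bar x,\bar z)$ in $K_j$. We construct a match in $T^*$ with the same frontier values. As $\pi\mu$ is a match in $C$, we have $V_i(\pi\mu(\bar x))\in B$. Hence $\mu(\bar x)$ consists of twins by~\eqref{twinIff}, and $\beta_i$ has a match $\tau$ in $T$ with $\tau(\bar x)=\pi\mu(\bar x)$. For a variable $u$ of $\beta_i$, let $e(u)$ be the index of $\mu(u)$, or $0$ if $\mu(u)$ is a null. Define
\[
\mu'(u)=\begin{cases}(\tau(u),e(u))&\text{if }\tau(u)\in\dom(B),\\ \tau(u)&\text{otherwise.}\end{cases}
\]
Then $\mu'(\bar x)=\mu(\bar x)$.

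Let $a$ be an atom of $\beta_i$. Its non-affected positions hold frontier variables, and $\mu(a)$ has index~0 there. So $\mu(a)$ and $\tau(a)$ have the same key $\kappa$. We check that $\mu'(a)$ arises from $\tau(a)$ according to the two rules.
\begin{itemize}
\item Suppose that $\tau(a)$ has $c\in\dom(B)$ in a closed slot. Then every fact with key $\kappa$ has $c=(c,0)$ there, in $T$ and therefore in $T^*$ and $K_j$. So the variable $u$ at that position has $e(u)=0$.
\item In paired slots, $\mu(a)$ has equal entries by (L). So $e$ agrees on the two variables at those positions.
\end{itemize}
Thus $\mu'(a)\in T^*$. For every $j'$, it follows that $\sigma_{j'}\mu'$ is a match in $K_{j'}$ with frontier values $\mu(\bar x)$. Hence $H(K_j)\subseteq H(K_{j'})$ for all $j,j'$. Let $B^*$ be this common view instance. Its values are twins, and $A\subseteq B\subseteq B^*$ because $T\subseteq T^*$.

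\smallskip\noindent\emph{Step 4: the index $j$ is used.}
Let $g:C\to K_j$ fix $\dom(A)$. It restricts to $B\to B^*$, so $g(X)\subseteq\dom(B^*)$. By (C3), $\pi g$ is an automorphism of $C$. It therefore permutes $\dom(B)=\dom(H(C))$, and it also permutes the remaining values of $C$. By~\eqref{twinIff}, $g$ sends those remaining values to nulls.

Suppose that no value of $g(X)$ has index $j$. Since $\dom(A)$ has index~0, no value of $g(C)$ has index $j$. A fact of $K_j$ without such a value was not changed by $\sigma_j$, so $g(C)\subseteq T^*$. Then $q\delta g$ is an endomorphism of $C$ that fixes $\dom(A)$. It maps the nonempty set $X$ into $r(\dom(B))=\dom(A)$, so it is not injective. This contradicts (C3).\qed
\end{proof}

\section{Proofs}\label{proofs}

\pf{Proposition~\ref{syntactic}}
Nulls occur in $\core(A)$ only at affected positions. Under the hypothesis, no match sends a frontier variable to a null, and Lemma~\ref{retract} gives stability. At density~1 each annotated relation occurs in at most one head atom, so a position that holds a frontier variable is not affected. Without existential variables, no position is affected.\qed

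\pf{Theorem~\ref{decide}}
A stable $H$ passes the test by definition. Assume that $H$ passes it. Call $A$ \emph{locally realizable} if, for every $A_0\subseteq A$ with at most $s$ facts, there is a $K_0$ with at most $s^2$ facts such that
\[
A_0\subseteq H(K_0)\subseteq A.
\]
A realizable $A$ is locally realizable: in a model, take one match for each fact of $A_0$. We show that every locally realizable $A$ satisfies $H(\core(A))=A$. This proves stability, and also that the two notions of realizability coincide.

Name each null by the fact and variable for which it was created, so that $A'\subseteq A$ implies $\chase(A')\subseteq\chase(A)$. Let $\rho$ retract $\chase(A)$ onto $C=\core(A)$, and let $\mu$ be a match of $\beta_i(\bar x,\bar z)$ in $C$. Its image lies in $\chase(A_0)$ for some $A_0\subseteq A$ with at most $s$ facts. Choose $K_0$ as above and put $A_1=H(K_0)$.

The nulls of $\chase(A_1)$ occur in no other fact of $\chase(A)$. So the retraction of $\chase(A_1)$ onto $\core(A_1)$ extends, by the identity, to an endomorphism $h$ of $\chase(A)$. Now $h\mu$ is a match in $\core(A_1)$, and the test gives
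\[
V_i(h\mu(\bar x))\in H(\core(A_1))=A_1\subseteq A.
\]
By (C3), $\rho h$ is injective on $\dom(C)$. It maps both $\mu(\bar x)$ and $h\mu(\bar x)$ to $h\mu(\bar x)$, since the latter tuple lies in $\dom(A)$. Hence $\mu(\bar x)=h\mu(\bar x)$ and $V_i(\mu(\bar x))\in A$, as required.

Up to isomorphism there are finitely many $K$ with at most $s^2$ facts over the relations of $H$, so the test is effective. Local realizability says that any at most $s$ facts of $A$ lie in a subinstance isomorphic to one of finitely many fixed instances. This is a first-order condition.\qed

\pf{Theorem~\ref{universal}}
If $H$ is stable and $A$ is realizable, then $\core(A)$ is a model of $A$, and it is universal by (C2).

If $H$ is unstable, Lemma~\ref{retract} gives a realizable $A$ with $X\neq\emptyset$. Apply Lemma~\ref{twinlemma} with $N=|X|+1$, and suppose that the realizable instance $B^*$ has a universal model $U$. By (C2) there is a homomorphism $g:C\to U$ fixing $\dom(A)$, and $g(X)\subseteq\dom(H(U))=\dom(B^*)$. Composing $g$ with a homomorphism $U\to K_j$ that fixes $\dom(B^*)$ does not change $g(X)$. So $g(X)$ contains a value of each index $j\in[N]$, which is impossible as $|X|<N$.\qed

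\medskip
For the lower bound we use a theorem of Barto and Kozik. A \emph{binary CSP} over $[N]$ has a set of variables and a set of constraints $(v,w,\Pi)$ with $\Pi\subseteq[N]^2$. It is \emph{$m$-list satisfiable} if each variable $v$ can be given a set $L(v)\subseteq[N]$ of size at most $m$ such that $\Pi\cap(L(v)\times L(w))\neq\emptyset$ for every constraint.

\begin{lemma}[{Baby PCP Theorem~\cite[Theorem 3]{BK}}]\label{baby}
For every $m\geq1$ there is an $N$ such that it is $\np$-hard to distinguish satisfiable binary CSPs over $[N]$ from those that are not $m$-list satisfiable.
\end{lemma}

\pf{Theorem~\ref{main}, part 1}
A copy head only adds null-free facts over a separate relation to the core, so it preserves stability. We may therefore assume that $\Sigma$ has target side $H$.

Given $I$, compute $A=A_\Sigma(I)$ and, by (C4), its core. If the chase fails or $H(\core(A))\ne A$, there is no model, by (C1) and stability. Every tuple is then certain. Otherwise $\core(A)$ is a model, and it is universal by (C2). Take its nulls to be constants that occur neither in $I$ nor in $Q$. Since $\ucq$s are preserved by homomorphisms, a tuple over $\dom(I)$ is certain iff it is an answer on $\core(A)$. All steps take polynomial time.

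Suppose that there are no aegds. Realizability is then $\fo$-definable by Theorem~\ref{decide}. The core and the chase have the same null-free answers. Such a tuple is an answer to a $\cq$ with $k$ atoms on $\chase(A)$ iff it is one on $\chase(A_0)$ for some $A_0\subseteq A$ with at most $k$ facts, which is a first-order condition. Finally, $A$ is defined from $I$ by conjunctive queries.\qed

\pf{Theorem~\ref{main}, part 2}
A minimal model is the union of one head match for each fact of $A_\Sigma(I)$, so it has polynomial size. Hence $\Ev(\Sigma,Q)$ is in $\conp$ for every mapping and every $\ucq$.

For hardness, fix a realizable $A$ with $X\ne\emptyset$, and let $C=\core(A)$ and $m=|X|$. Take $N$ from Lemma~\ref{baby} for this $m$, and then $B^*,K_1,\dots,K_N$ from Lemma~\ref{twinlemma}. All these objects depend only on $H$.

\smallskip\noindent\emph{The mapping and the query.}
Let $\bar d$ list $\dom(A)$ and let $\bar b$ list $X$. Read the facts of $C$ as a conjunction, with variables $\bar u$ for $\bar d$ and $\bar y$ for $\bar b$, and quantify all other values existentially. Call the result $\gamma(\bar u,\bar y)$. Thus $K\models\gamma(\bar a,\bar c)$ iff some homomorphism $C\to K$ sends $\bar d$ to $\bar a$ and $\bar b$ to $\bar c$.

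The mapping $\Sigma$ consists of the abds $V_i(\bar x_i)\leftrightarrow\exists\bar z_i\,\beta_i$, the aegds of $H$, and a copy dependency $F_0(\bar w)\leftrightarrow F^1(\bar w)$ of arity $2(|\bar d|+m)$. The query is
\[
Q=\exists\bar u\,\bar y\,\bar u'\,\bar y'\ F^1(\bar u,\bar y,\bar u',\bar y')\wedge\gamma(\bar u,\bar y)\wedge\gamma(\bar u',\bar y').
\]
It uses only relations that occur in heads, so its labels can be erased at cardinality~1.

\smallskip\noindent\emph{The source instance.}
Let $\Psi$ be a binary CSP over $[N]$. For each variable $v$ take a private copy of all values of $K_1,\dots,K_N$, keeping their indices. We mark these copies by a superscript $v$. For an assignment $\lambda$ of the variables to $[N]$, put
\[
K_\lambda=\bigcup_v K^v_{\lambda(v)}.
\]
This disjoint union is legal because the aegds have connected left-hand sides.

We claim that $H(K_\lambda)$ does not depend on $\lambda$. The answers of a head are the product of the answers of its components. The answers of a component on a disjoint union are the union of its answers on the parts. If $V_i$ is nonempty in $B^*$, then the answers of each component of $\beta_i$ on $K_j$ are a projection of that relation, whatever $j$ is. If $V_i$ is empty in $B^*$, then some component of $\beta_i$ has no match in $K_1$. By isomorphism it has none in any $K_j$, so $V_i$ is empty in $H(K_\lambda)$. This proves the claim.

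Let $A_\Psi$ be the common view instance. Its values are copies of values of $B^*$, so they have indices. For $\bar c\in\dom(A_\Psi)^m$, let $\ind(\bar c)\subseteq[N]$ be the set of nonzero indices in $\bar c$. It has at most $m$ elements. The source instance $I_\Psi$ consists of $A_\Psi$ and the facts
\[
F_0(\bar d^{\,v},\bar c,\bar d^{\,w},\bar c')
\]
for all constraints $(v,w,\Pi)$ and all $\bar c,\bar c'\in\dom(A_\Psi)^m$ such that $\Pi$ is disjoint from $\ind(\bar c)\times\ind(\bar c')$. It is computable in polynomial time. Its models are the models of $A_\Psi$ together with the copied $F^1$-facts. In particular, it has a solution.

\smallskip\noindent\emph{If $\Psi$ is satisfiable, then $Q$ is not certain.}
Let $\lambda$ satisfy $\Psi$, and suppose that $K_\lambda\models\gamma(\bar d^{\,v},\bar c)$. Since $H$ is anchored, every value in the head copies created by the chase of $A$ is connected to a value of $\dom(A)$. The same holds in $C$, which is the image of those copies under a homomorphism fixing $\dom(A)$. The witnessing homomorphism $C\to K_\lambda$ therefore maps into $K^v_{\lambda(v)}$. By Lemma~\ref{twinlemma}, $\lambda(v)\in\ind(\bar c)$.

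Suppose that $Q$ had a match in $K_\lambda$ together with the copied facts. Its $F^1$-fact would come from a constraint $(v,w,\Pi)$ and tuples $\bar c,\bar c'$. The pair $(\lambda(v),\lambda(w))$ would then lie both in $\Pi$ and in $\ind(\bar c)\times\ind(\bar c')$, contrary to the definition of $I_\Psi$.

\smallskip\noindent\emph{If $Q$ is not certain, then $\Psi$ is $m$-list satisfiable.}
Let $K$ be any model for $I_\Psi$ in which $Q$ is false. For each $v$, the map $\bar d\mapsto\bar d^{\,v}$ is a homomorphism $A\to A_\Psi=H(K)$. By (C2) it extends to $g_v:C\to K$. Put $\bar c_v=g_v(\bar b)$. Then $K\models\gamma(\bar d^{\,v},\bar c_v)$, and $\bar c_v\in\dom(A_\Psi)^m$ because $X\subseteq\dom(H(C))$.

Let $(v,w,\Pi)$ be a constraint. As $Q$ is false, $F_0(\bar d^{\,v},\bar c_v,\bar d^{\,w},\bar c_w)$ is not in $I_\Psi$. Hence $\Pi$ meets $\ind(\bar c_v)\times\ind(\bar c_w)$. The lists $L(v)=\ind(\bar c_v)$ show that $\Psi$ is $m$-list satisfiable.

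\smallskip
By Lemma~\ref{baby}, the two implications prove $\conp$-hardness.\qed

\pf{Corollary~\ref{largest}}
The target side $H^+$ is anchored, and its tag positions are not affected. An instance for $H^+$ splits by tag into \emph{slices}, each an instance for $H$. Every match of a head or an aegd lies in one slice. So legality, views, realizability and the chase are all determined slice by slice. Slices of the chase share no nulls, and endomorphisms fixing the constants preserve tags. The core is therefore also computed slice by slice. It follows that $H^+$ is stable iff $H$ is.

Thus the stable safe target sides are closed under tagging, and they are tractable by part~1 of Theorem~\ref{main}. A class of safe target sides that is closed under tagging and contains an unstable $H$ also contains $H^+$, to which part~2 applies.\qed

\pf{Theorem~\ref{rich}}
Feder and Vardi~\cite{FV} proved that every problem in $\np$ is polynomial-time equivalent to one in \emph{monotone SNP without inequality}. Such a problem asks whether a finite structure satisfies a fixed sentence
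\[
\Phi=\exists\bar S\ \forall\bar x\ (\neg\varphi_1\wedge\dots\wedge\neg\varphi_k).
\]
Here $\bar S$ is a list of guessed relations. Each $\varphi_c$ is a conjunction of positive input atoms and of positive or negated atoms over $\bar S$, without equality. We may assume that all arities are positive. It suffices to simulate $\Phi$.

The source schema has the input relations and unary relations $D$, $\mathit{Yes}$, $\mathit{No}$, $M$ and $W$. Transform each $\varphi_c$ into a conjunction $\psi_c$ in three steps. First add $D(x)$ for each of its variables. Next replace each literal $S(\bar x)$ by $S(\bar x,z)\wedge\mathit{Yes}(z)$, and each literal $\neg S(\bar x)$ by $S(\bar x,z)\wedge\mathit{No}(z)$, with a fresh $z$ each time. Finally, for every symbol $G$, rename its occurrences in $\psi_1,\dots,\psi_k$ to distinct target relations $G_1,\dots,G_{n_G}$. We also use target relations $G_0$ and $M_S$, which occur in no $\psi_c$. With all labels equal to~1 and omitted, $\Sigma_0$ consists of
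\begin{align*}
\text{(a)}&& G(\bar x)&\leftrightarrow G_0(\bar x)\wedge\dots\wedge G_{n_G}(\bar x),\\
\text{(b)}&& \textstyle\bigwedge_{x\in\bar x}D(x)&\leftrightarrow\exists z\ S_0(\bar x,z)\wedge\dots\wedge S_{n_S}(\bar x,z)\wedge M_S(z),\\
\text{(c)}&& M(z)&\leftrightarrow M_S(z),\\
\text{(d)}&& \exists y\,W(y)&\leftrightarrow\exists\bar u\,\psi_c(\bar u).
\end{align*}
Here $G$ ranges over the input relations and $D,\mathit{Yes},\mathit{No}$, while $S$ ranges over $\bar S$ and $c$ over $[k]$. Each target relation occurs at most twice.

Fix a source instance $I$. A \emph{choice} $\chi$ assigns a value of $M^I$ to each atom $S(\bar a)$ with $\bar a$ over $D^I$. Let $K_\chi$ contain the copies of source facts required by (a) and (c), and the facts $S_l(\bar a,\chi(S(\bar a)))$ for $0\le l\le n_S$. Each $K_\chi$ satisfies (a)--(c), and every instance that satisfies (a)--(c) contains some $K_\chi$.

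Suppose that $W^I\ne\emptyset$. Then a model exists iff a choice exists, which is easy to test. Indeed, add to $K_\chi$ a copy of each $\psi_c$ on fresh values. This satisfies (d). It creates no new answers in (a)--(c), since it adds no fact over $G_0$, $S_0$ or $M_S$.

Suppose that $W^I=\emptyset$. Then a model exists iff some $K_\chi$ has no match of any $\psi_c$. If $D^I$ or $M^I$ is empty, there is at most one choice to test. Otherwise, define the \emph{type} of a value in $M^I$ as the set of those relations among $\mathit{Yes}$ and $\mathit{No}$ that contain it. If $K_\chi$ has no match of $\psi_c$, this remains true when chosen values are replaced by values of smaller or equal type. There are two cases.
\begin{itemize}
\item The types that occur have a least element. Then it suffices to test one constant choice.
\item The minimal types are $\{\mathit{Yes}\}$ and $\{\mathit{No}\}$. Then it suffices to use one value of each, and such choices are exactly the interpretations of $\bar S$ over $D^I$. So a model exists iff $\Phi$ holds in the input structure restricted to $D^I$.
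\end{itemize}
Every finite structure arises in the last case. Hence $\Ex(\Sigma_0)$ is polynomial-time equivalent to the problem defined by $\Phi$.

Now tag both the bodies and the heads of $\Sigma_0$. The target side becomes anchored, and an instance has a solution iff each of its slices does. This preserves Turing equivalence. Finally add $F_0(x)\leftrightarrow F^1(x)$ to obtain $\Sigma$, and let $Q=\exists x\,F(x)$. Solution existence is unchanged, and $Q$ is certain iff $F_0^I\ne\emptyset$ or $I$ has no solution.\qed

\pf{Proposition~\ref{negation}}
Let $\Sigma$ consist of
\[
P(x,y)\leftrightarrow\exists z\,R^1(x,z)\wedge S^1(z,y),\qquad F_0(z)\leftrightarrow F^1(z),
\]
and let $Q=\exists x\,\exists z\,R(x,z)\wedge\neg F(z)$. All models for $I$ have the same $F^1$-facts. So if $Q$ is false in a model, with labels erased, it is false in every minimal model contained in it. Hence $Q$ fails to be certain iff it is false in some model, and this model can be taken minimal. This gives membership in $\conp$.

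It is $\np$-complete to decide whether the edges of a bipartite graph are the union of at most $k$ complete bipartite subgraphs~\cite{Orlin}. We may assume that $k$ is at most the number of edges. Let $P^I$ be the edge set, directed from one side to the other, and let $F_0^I$ have $k$ values. In a model that falsifies $Q$, the sets
\[
\{x:R^1(x,z)\}\times\{y:S^1(z,y)\},\qquad z\in F_0^I,
\]
have union exactly $P^I$, so they form such a cover. Conversely, any such cover defines $R^1$ and $S^1$ in this way and gives a model that falsifies $Q$.\qed

\end{document}
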